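\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sw}{\mathsf{SW}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Dd}{D_{\mathrm{det}}}
\newcommand{\Dr}{D_{\mathrm{rand}}}
\newcommand{\tr}{\boldsymbol{\tau}}

\title{\bf The Distortion of Threshold Approval Voting\\ for Every Committee Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the election of $k$ out of $m$ candidates by voters who have unit-sum utilities, reveal only how these compare with $t$ common thresholds, and evaluate committees through a normalized monotone symmetric norm. Latifian, Nilipour and Voudouris achieved distortion $O(m^{1/t})$ deterministically and $O(\min\{m^{1/(t+1)},m/k\})$ with randomization, and asked what is optimal when $k$ grows. We improve each bound by a polynomial factor in part of the parameter range, and prove matching lower bounds.

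For $k\ge m/2$, we give a deterministic rule whose distortion is within an additive $1$ of optimal for every norm and threshold vector. In this range we also find the optimal distortion, up to constants, for best-representative and additive utility, which are the hardest and the easiest norm. For example, when $k=m-1$, non-geometric thresholds give distortion $O(m^{1/(2^{t+1}-1)})$ for every norm. For $k\le m/2$, we show that $m^{1/t}$ is optimal for every norm up to a factor $O((\log m)^{1/t})$, and up to a constant if $k\le m/\ln m$. For randomized rules, we find the optimal distortion up to constants for all $\ell_p$ and top-$r$ norms and all $k$, and for every norm when $k\le\sqrt m$. For arbitrary norms and committee sizes, we give a formula for the optimal randomized distortion under any $O(\log m)$ given thresholds, accurate up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
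A ballot in a committee election carries much less information than the utilities of the voter who casts it. The \emph{distortion} of a voting rule is the worst-case factor of social welfare that is lost as a result \citep{PR06,BCH15}. \emph{Threshold approvals} allow the designer to control this loss. She announces $t$ numbers, and every voter states where her utility for each candidate falls among them.

\citet{LNV26} studied this format for electing $k$ out of $m$ candidates. In their model, utilities sum to one, and a voter values a committee by applying a monotone symmetric norm to her utilities for its members. For every norm, they gave a deterministic rule with distortion at most $2(2m)^{1/t}$ and a randomized rule with distortion at most $2\min\{m^{1/(t+1)},m/k\}$. They proved that both bounds are asymptotically tight for constant $k$. For best-representative utility (the $\ell_\infty$ norm), they showed that the randomized bound is always tight, and that the deterministic one is tight when $m-k=\Omega(m)$.

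Their lower bounds for general norms become trivial once $k\ge m^{1/t}$. They left open the optimal distortion for growing $k$, the case $m-k=o(m)$ of best-representative utility, and whether non-geometric thresholds can help. We address these three questions by studying \emph{how the committee size and the norm change the value of a threshold}.

\subsection{Our Contribution}
Let $d=m-k\ge1$ be the number of excluded candidates. The constants hidden in our distortion bounds do not depend on $m$, $k$, $t$ or the norm.

We begin with deterministic rules for $k\ge m/2$. Our rule compares the most that the voters could gain from the excluded candidates with the least that they obtain from the selected ones. For every norm and threshold vector, its distortion exceeds the optimum by at most $1$ (Theorems~\ref{thm:rule} and~\ref{thm:sym}). With suitable non-geometric thresholds, it guarantees distortion
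\[
O\Bigl(\max\Bigl\{d^{1/t},\ \min_{0\le i\le t}\bigl(m\,d^{\,2^i-1}\bigr)^{1/((t+2-i)2^i-1)}\Bigr\}\Bigr)
\]
for every norm, and this is tight for best-representative utility (Corollary~\ref{cor:best}). For fixed $t$, the bound is $o(m^{1/t})$ whenever $d=o(m)$. For $d=1$, the exponent of $m$ drops from $1/t$ to $1/(2^{t+1}-1)$, so $O(\log\log m)$ thresholds give constant distortion. For $k\ge m/2$ we also obtain a tight bound for additive utility (Theorem~\ref{thm:additive}), and bounds for each $\ell_p$ norm that match up to a factor $O((\log m)^{1/(pt)})$.

For $k\le m/2$, little improvement is possible. Under every norm, deterministic rules have distortion $\Omega((m/\log m)^{1/t})$, and $\Omega(m^{1/t})$ if $k\le m/\ln m$ (Theorem~\ref{thm:small}). The logarithm cannot be removed, since the optimum for additive utility and $k=m/2$ is $\Theta((m/\log m)^{1/t})$.

We then consider randomized rules. Let $\phi(s)$ be the norm of a vector with $s$ ones, interpolated linearly. For all $\ell_p$ and top-$r$ norms, and for every norm when $k\le\sqrt m$, the optimal distortion is
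\[
\Theta\Bigl(\max_{1\le s\le k}\min\Bigl\{\frac{\phi(s)}{\phi(sk/m)},\ \Bigl(\frac{m\,\phi(s)}{\phi(k)}\Bigr)^{1/(t+1)}\Bigr\}\Bigr)
\]
(Corollary~\ref{cor:rand}). It follows that the known guarantee is tight for additive and top-$r$ utility, but is not tight in general. For $\ell_2$ utility, one threshold and $k=\sqrt m$, it gives $O(\sqrt m)$, whereas the optimum is $\Theta(m^{5/12})$. For an arbitrary norm, committee size and threshold vector, we give upper and lower bounds in terms of $\phi$ that differ by a factor $O(t(t+\log m)\log 2k)$ (Theorems~\ref{thm:Qup} and~\ref{thm:Qlow}). This factor is polylogarithmic for $t\le\log_2m$, and for larger $t$ the optimal distortion is already known to be constant.

Our results concern information only. We do not claim that the rules run in polynomial time.

\subsection{Related Work}
Threshold approvals have been analyzed for participatory budgeting \citep{BNPS21}, for multiwinner voting with randomly drawn thresholds \citep{BDG18}, and for matching \citep{LV24}. Other work bounds the distortion of committees elected from rankings \citep{CNPS17} or from messages of bounded length \citep{MSW20}. For single-winner voting with rankings and adaptive value queries, \citet{AFV26} recently showed that $O(\log m)$ queries per voter give constant distortion. These models differ from ours in the outcomes or in the information available to the rule.

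We build directly on \citet{LNV26}. Virtual utilities, the averaging inequality in Lemma~\ref{lem:phi}(b), and the rule of Theorem~\ref{thm:Gup} are theirs; for that rule, we change the thresholds and the analysis. Our lower-bound profiles extend the symmetric and disjoint-block profiles that they use for best-representative utility. In particular, for that norm, the recurrence~\eqref{eq:rec} appears as a necessary condition in the proof of their Theorem~5.2, where it is used to derive the bound $\Omega(d^{1/t})$. We show that the condition is also sufficient, solve it, and extend it to other norms.

The proof of Theorem~\ref{thm:Qup} responds to a distribution over committees by sampling according to its marginals. This idea comes from the stable lotteries of \citet{CJMW20}, which \citet{EKPS24} applied to distortion.

\section{Model}
We use the model of \citet{LNV26}, and write $[r]=\{1,\dots,r\}$.

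\subsection{Utilities and Ballots}
There are $n$ voters and a set $\C$ of $m\ge2$ candidates. Voter $i$ has a utility vector $u_i\in[0,1]^{\C}$ whose coordinates sum to $1$. A threshold vector $\tr$ satisfies $1=\tau_0>\tau_1>\dots>\tau_t>\tau_{t+1}=0$. \emph{Level} $j\in[t+1]$ is the interval $[\tau_j,\tau_{j-1})$, except that level $1$ also contains $1$. A voter submits the \emph{ballot} $S=(S_1,\dots,S_{t+1})$, where $S_j$ contains the candidates for which her utility lies in level $j$. A ballot is \emph{feasible} if some utility vector induces it.

\subsection{Committee Welfare under Monotone Symmetric Norms}
A committee is a set of $k$ candidates, where $1\le k<m$. For $A\subseteq\C$, let $x^A$ be the vector $x$ with its coordinates outside $A$ set to zero. Throughout, $\nm{\cdot}$ is a norm that is invariant under permutations, monotone on non-negative vectors, and equal to $1$ on the standard basis vectors. The welfare of a committee $W$ is $\sw(W)=\sum_i\nm{u_i^W}$.

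Examples are the $\ell_p$ norms and the ordered weighted averages (OWA). An OWA multiplies the $j$-th largest coordinate by $w_j$ and sums the products, where $1=w_1\ge w_2\ge\dots\ge0$. The top-$r$ norm is the OWA with $r$ weights equal to $1$ and the rest zero. Best-representative utility ($\ell_\infty$) and additive utility ($\ell_1$) are the cases $r=1$ and $r=m$.

For $s\in\{0,\dots,m\}$, let $\phi(s)=\nm{\ones_A}$, where $|A|=s$. We extend $\phi$ linearly between integers and keep it constant beyond $m$. For the $\ell_p$ norm and $\alpha=1/p$,
\begin{equation}\label{eq:lp}
\tfrac12\min\{x,x^\alpha\}\le\phi(x)\le\min\{x,x^\alpha\}\qquad(0\le x\le m),
\end{equation}
with equality on the right at integers. We abbreviate
\[
d=m-k,\qquad \kappa=k/m,\qquad \lambda=d/m,\qquad \mu=\phi(k)/m .
\]

\subsection{Committee Rules and Distortion}
A rule maps the ballots to a committee or, if it is randomized, to a lottery over committees. Its distortion is the supremum, over all $n$ and all utility profiles, of the optimal welfare divided by the expected welfare of the output. Let $\Dd(\tr)$ and $\Dr(\tr)$ be the infimum distortion of deterministic and of randomized rules that use $\tr$. Let $\Dd$ and $\Dr$ be their infima over all vectors of $t$ thresholds. An upper bound may use fewer than $t$ thresholds, since extra ones can be ignored.

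We write $X\lesssim Y$ if $X\le KY$ for an absolute constant $K$, and $X\asymp Y$ if also $Y\lesssim X$. The letter $R$ always denotes a uniformly random committee.

\section{Upper Bounds}
We first collect some properties of $\phi$, and then analyze deterministic and randomized rules in turn.

\subsection{Virtual Utilities and Preliminary Bounds}

\begin{lemma}\label{lem:phi}
The following hold for every norm.
\begin{enumerate}
\item[(a)] $\phi(x)=x$ on $[0,1]$, $\phi$ is non-decreasing, and $\phi(x)/x$ is non-increasing. Hence $\min\{1,y\}\phi(x)\le\phi(yx)\le\max\{1,y\}\phi(x)$ for $x,y\ge0$.
\item[(b)] If a vector $x\ge0$ has at most $s\in[m]$ non-zero coordinates, then $\nm x\ge\nm x_1\phi(s)/s$.
\item[(c)] If $x\in[0,b]^{\C}$ with $b>0$, then $\nm x\le b\,\phi(\nm x_1/b)$.
\item[(d)] If a random variable $Y\ge0$ has mean $y$, then $\E\phi(Y)\le2\phi(y)$. If also $\operatorname{Var}Y\le y$, then $\E\phi(\min\{Y,s\})\ge\frac12\phi(\min\{y,s\})$ for every $s\in[1,\infty]$.
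\end{enumerate}
\end{lemma}

\begin{proof}
For (b), average $x$ over the permutations of $s$ coordinates that contain its support, and use convexity of the norm. Applied to a vector with $s-1$ ones, (b) gives $\phi(s-1)\ge(s-1)\phi(s)/s$. Thus each linear piece of $\phi$ has a non-negative intercept, and $\phi(x)/x$ is non-increasing. The rest of (a) follows from normalization and monotonicity.

For (c), let $s=\nm x_1/b$. The vector $x/b$ belongs to the polytope $\{z\in[0,1]^{\C}:\lfloor s\rfloor\le\nm z_1\le\lceil s\rceil\}$, whose vertices are $0/1$ vectors. The function $\phi(\nm z_1)$ is affine on this polytope and agrees with the convex function $\nm z$ at its vertices.

The first claim of (d) follows from $\phi(Y)\le(1+Y/y)\phi(y)$; the case $y=0$ is trivial. For the second, note that $f(x)=\phi(\min\{x,s\})$ also satisfies (a). If $y\ge1$, then
\[
\E f(Y)\ge f(y)\,\E\min\{1,Y/y\}=f(y)\Bigl(1-\frac{\E|Y-y|}{2y}\Bigr)\ge\frac{f(y)}2 .
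\]
If $y<1$, then $f(Y)\ge\min\{1,Y\}\ge Y-Y^2/4$, so $\E f(Y)\ge y-(y+y^2)/4\ge y/2$.
\end{proof}

Suppose that a random set $W$ has marginals $z_c=\Pr[c\in W]$ and satisfies $\Pr[c,c'\in W]\le z_cz_{c'}$ for $c\ne c'$. We call such a set \emph{negatively correlated}. Uniformly random sets of a fixed size are examples. For $x\in[0,1]^{\C}$, the variance of $\sum_{c\in W}x_c$ is then at most its mean, so all of (d) applies. If $W$ is a committee and $u$ is a utility vector, (b) gives
\begin{equation}\label{eq:base}
\E\nm{u^W}\ge\frac{\phi(k)}k\sum_cz_cu(c),\qquad\text{and in particular}\qquad\E\nm{u^R}\ge\mu .
\end{equation}

For a feasible ballot $S$ and $c\in S_j$, let $v_c=\tau_j$ and $\bar v_c=\tau_{j-1}$. The vector $v$ is the \emph{virtual utility}, and $\nm v_1\le1$. Let $P_S=\{u:v\le u\le\bar v,\ \nm u_1=1\}$. This is the closure of the set of utility vectors that induce $S$, because a proper mixture of a point of $P_S$ with such a vector again induces $S$. For $A\subseteq\C$, define
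\[
g_S(A)=\min_{u\in P_S}\nm{u^A},\qquad h_S(A)=\max_{u\in P_S}\nm{u^A}.
\]
Let $R'$ be a uniformly random set of $\min\{k,d\}$ candidates, and put
\[
\rho(\tr)=\max_{S\text{ feasible}}\frac{\E\,h_S(R')}{\E\,g_S(R)}\in(0,\infty].
\]
This quantity involves only a single ballot. By monotonicity and convexity,
\begin{equation}\label{eq:virt}
\E\,g_S(R)\ge\E\nm{v^R}\ge\kappa\nm v .
\end{equation}

\subsection{Deterministic Rule}
When $k\ge m/2$, it is natural to decide which candidates to leave out. Our rule leaves out a set whose largest possible value is small relative to the guaranteed value of the rest.

\begin{algorithm}[H]
\caption{$\mathrm{Exclude}$}
\begin{algorithmic}[1]
\Require Thresholds $\tr$ and ballots $S^1,\dots,S^n$
\State \Return a committee $W$ that minimizes $\sum_ih_{S^i}(\C\setminus W)\big/\sum_ig_{S^i}(W)$
\end{algorithmic}
\end{algorithm}

\noindent The two sums never vanish together, and a zero denominator gives the value $\infty$.

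\begin{theorem}\label{thm:rule}
For $k\ge m/2$, every norm and every $\tr$, the distortion of $\mathrm{Exclude}$ is at most $1+\rho(\tr)$.
\end{theorem}

\begin{proof}
Assume that $\rho=\rho(\tr)$ is finite. Since $\C\setminus R$ is distributed as $R'$, the expectation of $\sum_i\bigl(h_{S^i}(\C\setminus R)-\rho\,g_{S^i}(R)\bigr)$ is at most zero. So the ratio is at most $\rho$ for some committee, and hence for the output $W$. Every committee has welfare at most
\[
\sum_i\nm{u_i}\le\sw(W)+\sum_ih_{S^i}(\C\setminus W)\le(1+\rho)\,\sw(W).\qedhere
\]
\end{proof}

We next choose the thresholds. A voter has few candidates in a high level, and these are rarely excluded, so the high levels can be wide. For $p\in[1,\infty]$ and $\alpha=1/p$, let $\psi_\alpha(x)=\max\{x/\lambda^{\alpha},\,x^{2-\alpha}/\lambda\}$. Define $\Delta_p$ as the least $\delta\ge1$ for which the recurrence
\begin{equation}\label{eq:rec}
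x_t=\min\Bigl\{\frac1d,\ \frac{\delta}{\lambda^\alpha m}\Bigr\},\qquad x_{j-1}=\delta\,\psi_\alpha(x_j)\quad(j\in[t])
\end{equation}
gives $x_0\ge1$. We solve this recurrence in Section~\ref{sec:special}.

\begin{theorem}\label{thm:Dup}
Let $k\ge m/2$. For every norm, $\Dd\le51\Delta_\infty$. For the $\ell_p$ norm, $\Dd\le51\Delta_p$.
\end{theorem}

\begin{proof}
Take $\alpha=0$ and $\delta=\Delta_\infty$ for the first claim, and $\alpha=1/p$ and $\delta=\Delta_p$ for the second. The sequence~\eqref{eq:rec} satisfies $x_t\le\dots\le x_0$. As thresholds, use the distinct values $x_j/2$ with $j\in[t]$ and $x_j\le1$, and let $t$ now denote their number. Since $x_0\ge1$ and $\psi_\alpha(2x)\le4\psi_\alpha(x)$,
\[
\tau_{j-1}\le4\delta\,\psi_\alpha(\tau_j)\quad(j\in[t]),\qquad \tau_t\le\frac1{2d},\qquad\tau_t\le\frac{\delta}{2\lambda^\alpha m}.
\]
Fix a feasible ballot $S$. Let $B=\C\setminus R$, and let $\hat v$ be $\bar v$ with the coordinates in $S_{t+1}$ set to zero. Then $h_S(B)\le\nm{\hat v^B}+\tau_t\phi(d)$.

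We first bound the last term. If $\nm{\hat v^B}_1>1/4$, Lemma~\ref{lem:phi}(b) gives $\nm{\hat v^B}\ge\phi(d)/(4d)\ge\tau_t\phi(d)/2$. Otherwise, every $u\in P_S$ puts mass at most $1/4+d\tau_t\le3/4$ on $B$. By the same lemma,
\begin{equation}\label{eq:spill}
\tau_t\le\frac1{2d}\ \text{ and }\ \nm{\hat v^B}_1\le\frac14\quad\Longrightarrow\quad g_S(R)\ge\frac{\phi(k)}{4k}.
\end{equation}
For both claims we have $\phi(d)\le\lambda^\alpha\phi(m)$. So in this case $\tau_t\phi(d)\le\delta\phi(m)/(2m)\le2\delta g_S(R)$. Thus, for every outcome of $R$,
\[
h_S(B)\le3\nm{\hat v^B}+2\delta\,g_S(R).
\]

Next, $\hat v_c\le4\delta(v_c/\lambda^\alpha+v_c^{2-\alpha}/\lambda)$ for all $c$. Each candidate is in $B$ with probability $\lambda$, and $\nm\cdot\le\nm\cdot_1$. Therefore
\[
\E\nm{\hat v^B}\le4\delta\Bigl(\lambda^{-\alpha}\,\E\nm{v^B}+\sum_cv_c^{2-\alpha}\Bigr).
\]
Both terms in the parentheses are at most $\nm v$. For $\alpha=0$, this follows from monotonicity and from $\sum_cv_c^2\le\nm v_\infty\le\nm v$. For $\alpha>0$, Jensen's inequality gives $\E\nm{v^B}_p\le\lambda^\alpha\nm v_p$, and H\"older's inequality gives $\sum_cv_c^{2-\alpha}\le\nm v_p\nm v_1^{1-\alpha}\le\nm v_p$.

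By~\eqref{eq:virt}, $\E\nm{\hat v^B}\le8\delta\nm v\le16\delta\,\E g_S(R)$. Hence $\rho(\tr)\le50\delta$, and Theorem~\ref{thm:rule} completes the proof.
\end{proof}

\subsection{Randomized Rules}
The rule $\mathrm{Rand}_\delta$ of \citet{LNV26} uses the thresholds $\tau_j=\delta^{-j}$. It tosses a fair coin and returns either $R$ or a committee that maximizes $\sum_i\nm{v_i^W}$, where $v_i$ is the virtual utility of voter $i$. Their analysis compares the utility hidden below $\tau_t$ with the baseline $\mu$. We also account for the part of this utility that $R$ collects, which permits a smaller $\delta$. Define
\[
\Gamma=\max_{s\in[k]}\min\Bigl\{\frac{\phi(s)}{\phi(\kappa s)},\ \Bigl(\frac{\phi(s)}\mu\Bigr)^{1/(t+1)}\Bigr\}.
\]
By Lemma~\ref{lem:phi}(a), $1\le\Gamma\le\min\{m/k,\,m^{1/(t+1)}\}$.

\begin{theorem}\label{thm:Gup}
Suppose that the norm is an OWA or an $\ell_p$ norm, or that $k\le\sqrt m$. For $\delta=2\Gamma$, the distortion of $\mathrm{Rand}_\delta$ is at most $32\Gamma$.
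\end{theorem}

\begin{proof}
For $s\in[k]$, the definition of $\Gamma$ gives $\phi(s)\le\Gamma\phi(\kappa s)+\Gamma^{t+1}\mu$. Since $\phi$ is linear on $[0,1]$ and $\phi(s)\le2\phi(\lfloor s\rfloor)$ for $s\ge1$, it follows that
\begin{equation}\label{eq:flat}
\phi(s)\le\delta\bigl(\phi(\kappa s)+\mu/\tau_t\bigr)\qquad\text{for all real }s\in[0,k].
\end{equation}
We claim that $\nm x\le4\delta(\E\nm{x^R}+\mu)$ for every non-zero $x\in[0,\tau_t]^{\C}$ with at most $k$ non-zero coordinates. Let $T_y=\{c:x_c>y\}$.
\begin{itemize}
\item For an OWA, $\nm x=\int_0^{\tau_t}\phi(|T_y|)\,dy$. The same identity for $x^R$ and Lemma~\ref{lem:phi}(d) give $\E\nm{x^R}\ge\frac12\int_0^{\tau_t}\phi(\kappa|T_y|)\,dy$. Integrating~\eqref{eq:flat} proves the claim.

\item For $\ell_p$ with $p<\infty$, let $b=\nm x_\infty$, $s=\sum_c(x_c/b)^p\in[1,k]$, and $Y=\sum_{c\in R}(x_c/b)^p$. By~\eqref{eq:lp} and Lemma~\ref{lem:phi}(d), we have $\nm x\le2b\phi(s)$ and $\E\nm{x^R}\ge b\,\E\phi(Y)\ge b\phi(\kappa s)/2$. Now apply~\eqref{eq:flat} and $b\le\tau_t$.

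\item If $k\le\sqrt m$, then $\kappa|T_y|\le1$. The estimate of the first case, applied to $\ell_\infty$, gives $\E\nm{x^R}\ge\E\nm{x^R}_\infty\ge\kappa\nm x_1/2$. By Lemma~\ref{lem:phi}(c) and~\eqref{eq:flat}, $\nm x\le\tau_t\phi(\nm x_1/\tau_t)\le\delta(\kappa\nm x_1+\mu)$.
\end{itemize}
Let $W^*$ be optimal. Apply the claim to the restriction of $u_i^{W^*}$ to the last level. In all other levels, $u_i\le\delta v_i$. Together with~\eqref{eq:base}, this gives
\[
\nm{u_i^{W^*}}\le\delta\nm{v_i^{W^*}}+8\delta\,\E\nm{u_i^R}.
\]
The committee that maximizes virtual welfare has true welfare at least $\sum_i\nm{v_i^{W^*}}$. Summing over the voters, $\sw(W^*)$ is at most $16\delta$ times the expected welfare of the rule.
\end{proof}

We now allow arbitrary norms and thresholds. A tuple $(j,s,b,\pi)$ is \emph{admissible} if $j\in[t+1]$, $s\in[k]$, $0<b\le\min\{\tau_{j-1},1/s\}$ and $0<\pi\le1$. It represents a situation in which a $\pi$ fraction of the voters have utility $b$ for $s$ members of the optimal committee, and report these in level $j$. With $a=\tau_j$, the \emph{value} of the tuple is
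\begin{equation}\label{eq:value}
\min\Bigl\{\frac{\pi b\,\phi(s)}{a\,\phi(\pi s)},\quad\frac{\phi(s)}{\phi(s\max\{\kappa,\pi sa\})},\quad\frac{\pi b\,\phi(s)}{\mu}\Bigr\},
\end{equation}
where the first ratio is infinite if $a=0$. Let $Q(\tr)$ be the supremum of these values. Taking $s=k$, $b=1/m$, $\pi=1$ and the level that contains $1/m$ shows that $Q(\tr)\ge1$.

\begin{theorem}\label{thm:Qup}
For every norm, $k$ and $\tr$, we have $\Dr(\tr)\lesssim(t+\log m)\log(2k)\,Q(\tr)$.
\end{theorem}

\begin{proof}
Fix the ballots and a target $D$. To each consistent utility profile and each committee $W^*$, associate the vector $(\sw(W^*)-D\,\sw(W))_W$, indexed by committees $W$. If the convex hull of these vectors misses the open positive orthant, a separating hyperplane yields a lottery with distortion at most $D$ on these ballots. It therefore suffices to consider a finitely supported distribution over pairs of a profile and a committee $W^*$, and to find an independent random committee $W$ with $\E\,\sw(W^*)\le D\,\E\,\sw(W)$.

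Let $\omega_c=\Pr[c\in W^*]$ and $z_c=(\omega_c+\kappa)/2$, and write $z(T)=\sum_{c\in T}z_c$. By a theorem of \citet{Sri01}, every vector in $[0,1]^{\C}$ with sum $k$ is the marginal vector of a negatively correlated random set of size exactly $k$. Let $W$ be such a set for $z$. Fix a voter with ballot $S$ and random utility vector $u$, and let $A=\E\nm{u^W}$. By~\eqref{eq:base},
\begin{equation}\label{eq:A1}
A\ge\mu/2 .
\end{equation}

The coordinates below $1/m$ contribute at most $\mu\le2A$ to $\nm{u^{W^*}}$. Cut $[1/m,1]$ at the thresholds and at the powers of two, obtaining $O(t+\log m)$ intervals. Consider one of them, with left endpoint $b$ and contained in level $j$, and put $a=\tau_j$. Let $T$ be the random set of members of $W^*$ whose utility is in this interval. For a power of two $s\le k$, let $\pi=\Pr[s\le|T|<2s]$. This event contributes at most $4\pi b\phi(s)$ to $\E\nm{u^T}$. If $\pi>0$, then $sb\le1$, so $(j,s,b,\pi)$ is admissible. We bound $A$ in two more ways.

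First, $z(S_j)\ge\E|T|/2\ge\pi s/2$. By Lemma~\ref{lem:phi},
\begin{equation}\label{eq:A2}
A\ge a\,\E\phi(|W\cap S_j|)\ge a\,\phi(\pi s)/4 .
\end{equation}
Second, let $H=\{c\in S_j:\omega_c<\pi sa/4\}$. Since $a|S_j|\le1$, we have $\E|T\cap H|\le\pi s/4$. By Markov's inequality, $\Pr[|T\cap H|\ge s/2]\le\pi/2$. So, with probability at least $\pi/2$, both $|T|\ge s$ and $|T\setminus H|\ge s/2$. On this event, $z(T)\ge s\max\{\kappa,\pi sa\}/16$. As $W$ is independent of $T$,
\begin{equation}\label{eq:A3}
A\ge b\,\E\phi(|W\cap T|)\ge\pi b\,\phi(s\max\{\kappa,\pi sa\})/64 .
\end{equation}
By \eqref{eq:A1}--\eqref{eq:A3}, each ratio in~\eqref{eq:value} is at least $\pi b\phi(s)/(64A)$. Hence $\pi b\phi(s)\le64\,Q(\tr)A$. Summing over the intervals, the $O(\log2k)$ values of $s$, and the voters proves the theorem.
\end{proof}

\section{Lower Bounds}
The bounds in this section apply to all rules and all choices of thresholds.

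\subsection{Deterministic Rules}

{\bf Reduction to a single ballot.}
The least value of a committee and the greatest value of a disjoint set can be attained by the same utility vector. Together with Theorem~\ref{thm:rule}, this shows that $\mathrm{Exclude}$ is within an additive $1$ of optimal when $k\ge m/2$.

\begin{theorem}\label{thm:sym}
For every norm, $k$ and $\tr$, we have $\Dd(\tr)\ge\rho(\tr)$.
\end{theorem}

\begin{proof}
Fix a feasible ballot $S$, and create one voter for each of its $m!$ relabelings. Let $W$ be the output of the rule, and choose $W'\subseteq\C\setminus W$ of size $\min\{k,d\}$.

For a voter with ballot $S'$, let $u^-,u^+\in P_{S'}$ attain $g_{S'}(W)$ and $h_{S'}(W')$, respectively. Let $y$ equal $\min\{u^-,u^+\}$ on $W$ and $u^+$ elsewhere. Let $y'$ equal $u^-$ on $W$ and $\max\{u^-,u^+\}$ elsewhere. Since $\nm y_1\le1\le\nm{y'}_1$, some convex combination $u$ of $y$ and $y'$ lies in $P_{S'}$. It satisfies $u\le u^-$ on $W$ and $u\ge u^+$ on $W'$.

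With these utilities, $\sw(W)\le m!\,\E g_S(R)$, while a committee that contains $W'$ has welfare at least $m!\,\E h_S(R')$. A finite distortion bound extends to the closures $P_{S'}$ by continuity, so the claim follows.
\end{proof}

For the rest of this subsection, fix $\tr$ such that $D=\Dd(\tr)$ is finite. Let $L=\ln(eD)\ge1$ and $\sigma_j=\max\{\tau_j,1/m\}$ for $0\le j\le t$.

\medskip\noindent
{\bf The last threshold.}
The first assertion below is Lemma~4.1 of \citet{LNV26}.

\begin{lemma}\label{lem:last}
We have $\sigma_t\le1/d$. If $k\ge m/2$, then also $\sigma_t\le D\mu/\phi(d)$.
\end{lemma}

\begin{proof}
Both assertions are immediate if $\tau_t\le1/m$. Otherwise, the ballot with $S_{t+1}=\C$ is feasible. If $\tau_t>1/d$, all utility can be placed outside $R$. Then $g_S(R)=0$, and Theorem~\ref{thm:sym} contradicts $D<\infty$. So $1/m<\tau_t\le1/d$, and any $d$ candidates can all have utility $\tau_t$ in $P_S$. For $k\ge m/2$, this gives $h_S(R')\ge\tau_t\phi(d)$. The uniform vector gives $g_S(R)\le\mu$, and Theorem~\ref{thm:sym} applies.
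\end{proof}

\noindent
{\bf Gaps between consecutive thresholds.}
We place just enough candidates in one level for the excluded ones among them to absorb all the spare utility with high probability.

\begin{lemma}\label{lem:gap}
Let $j\in[t]$, $a=\sigma_j$, $b=\sigma_{j-1}$, $\nu=\min\{\kappa,\lambda\}$ and $N=\min\{1/a,\ \max\{1/b,L\}/\lambda\}$. Then
\[
b\,\phi(\min\{\nu N,1/b\})\lesssim D\,a\,\phi(\kappa N).
\]
\end{lemma}

\begin{proof}
This is clear if $b<4a$. So let $b\ge4a$, which implies $b=\tau_{j-1}$. Set
\[
q=\min\bigl\{\lfloor1/(2a)\rfloor,\ \lceil64\max\{1/b,L\}/\lambda\rceil\bigr\}.
\]
Since $q\asymp N$, it suffices to prove the inequality with $q$ in place of $N$. Note that $qb>1$, $qa\le1/2$ and $q\le m$. Let $S$ be a ballot with $|S_j|=q$ and all other candidates in $S_{t+1}$. It is induced by the uniform vector on $S_j$.

Let $X=|S_j\cap R'|$. Give utility $b/4$ to $\min\{X,\lceil1/b\rceil\}$ members of $S_j\cap R'$, and utility $a$ to the rest of $S_j$. The total is at most $1$. As $qb>1$, raising coordinates in $S_j$ produces a point of $P_S$. By Lemma~\ref{lem:phi}(d),
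\[
\E h_S(R')\ge G/8,\qquad\text{where }G=b\,\phi(\min\{\nu q,1/b\}).
\]
Thus $G\le8D\,\E g_S(R)$ by Theorem~\ref{thm:sym}.

Let $Y=|S_j\cap R|$. The uniform vector on $S_j$ shows that $g_S(R)\le\phi(Y)/q$. If $q=\lfloor1/(2a)\rfloor$, then $1/q\le4a$. In this case $\E g_S(R)\le8a\phi(\kappa q)$, and we are done.

Otherwise, $\lambda q\ge64\max\{1/b,L\}$. Let $\mathcal B$ be the event $q-Y<1/b$. Outside $\mathcal B$, we can give utility $a$ to all of $S_j$ and add the remaining mass to $S_j\setminus R$, so $g_S(R)\le a\phi(Y)$. The variable $q-Y$ is hypergeometric with mean at least $\lambda q/2$. This remains true after conditioning on $c\in R$ for a fixed $c\in S_j$. A hypergeometric variable $Z$ satisfies the Chernoff bound $\Pr[Z\le\E Z/2]\le e^{-\E Z/8}$ \citep{Hoe63}. Hence both $\Pr[\mathcal B]$ and $\Pr[\mathcal B\mid c\in R]$ are at most $\eta=e^{-4L}\le1/(32D)$. Writing $Y$ as a sum of indicators, we obtain
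\[
\E[\phi(Y)\ones_{\mathcal B}]\le\phi(\kappa q)\,\E\Bigl[\Bigl(1+\frac Y{\kappa q}\Bigr)\ones_{\mathcal B}\Bigr]\le2\eta\,\phi(\kappa q).
\]
Therefore $\E g_S(R)\le2(a+\eta/q)\phi(\kappa q)$, and
\[
G\le16Da\,\phi(\kappa q)+\phi(\kappa q)/(2q).
\]
Finally, $\nu q\ge\kappa\lambda q\ge\kappa/b$, so $G\ge b\phi(\kappa/b)\ge\phi(\kappa q)/q$. It follows that $G\le32Da\phi(\kappa q)$.
\end{proof}

The term $L$ matters in Lemma~\ref{lem:gap} only when $b>1/L$. The next lemma shows that the resulting loss is incurred once, rather than in every level.

\begin{lemma}\label{lem:chain}
Let $K\ge2$ and $1\le\Lambda\le L$. Let $\psi$ be a function on $(0,\infty)$ such that $\psi(x)/x$ is non-decreasing and at least $1$. Suppose that $\sigma_{j-1}\le K\Lambda D\psi(\sigma_j)$ for all $j\in[t]$, and that this holds without the factor $\Lambda$ whenever $\sigma_{j-1}<1/L$. If $x_t\ge\sigma_t$ and $x_{j-1}=KD\Lambda^{1/t}\psi(x_j)$ for $j\in[t]$, then $x_0\ge1$.
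\end{lemma}

\begin{proof}
Let $j\in[t]$ be the largest index with $\sigma_{j-1}\ge1/L$; it exists because $\sigma_0=1$. We have $\psi(yx)\ge y\psi(x)$ for $y\ge1$, so backward induction gives $x_j\ge\Lambda^{(t-j)/t}\sigma_j$. One more step gives $x_{j-1}\ge\Lambda^{(1-j)/t}\sigma_{j-1}$. For $j=1$, this is the claim. For $j\ge2$, we get $x_{j-1}\ge1/L^2$. Then $x_0\ge x_{j-2}\ge KD/L^2\ge1$, because $\ln^2(eD)\le2D$.
\end{proof}

We can now combine the constraints, first for small committees and then for large ones.

\begin{theorem}\label{thm:small}
For $k\le m/2$ and every norm,
\[
\Dd\gtrsim\Bigl(\frac m{\max\{1,\phi(\kappa\ln m)\}}\Bigr)^{1/t}\gtrsim\Bigl(\frac m{\ln m}\Bigr)^{1/t}.
\]
In particular, $\Dd\asymp m^{1/t}$ if also $k\le m/\ln m$.
\end{theorem}

\begin{proof}
Here $\nu=\kappa\le1/2\le\lambda$. Let $\Lambda=\max\{1,\phi(\kappa L)\}\le L$, and apply Lemma~\ref{lem:gap}. If $b<1/L$, then $\kappa N\le1/b$, so $b\lesssim Da$. Otherwise $N\le2L$, and
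\[
b\lesssim Da\,\frac{\phi(\kappa N)}{\min\{\kappa N,1\}}=Da\max\{1,\phi(\kappa N)\}\le2\Lambda Da .
\]
By Lemma~\ref{lem:last}, we may apply Lemma~\ref{lem:chain} with $\psi(x)=x$, $x_t=1/d$ and an absolute constant $K$. This yields $(KD)^t\Lambda\ge d\ge m/2$. We may assume that $D\le m$, in which case $L\le3\ln m$ and the lower bound follows. The last claim uses the upper bound $2(2m)^{1/t}$ of \citet[Theorem~3.6]{LNV26}.
\end{proof}

\begin{theorem}\label{thm:large}
Let $k\ge m/2$. For the $\ell_p$ norm with $p\in[1,\infty]$,
\[
\Dd\gtrsim\Delta_p\big/\bigl(\ln(e\Delta_p)\bigr)^{1/(pt)}.
\]
The bound with $p=1$ holds for every norm.
\end{theorem}

\begin{proof}
Let $\alpha=1/p$. We use only that $\phi(y)\le2(y/x)^\alpha\phi(x)$ for $1\le x\le y\le m$. This holds for $\ell_p$ by~\eqref{eq:lp}, and for every norm when $\alpha=1$. Apply Lemma~\ref{lem:gap}, where now $\nu=\lambda$ and $1\le N\le m$.
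\begin{itemize}
\item If $a>\lambda$, then $N=1/a$ and $\lambda N<1$. Hence $b\lambda/a\lesssim Da^{1-\alpha}$, that is, $b\lesssim Da^{2-\alpha}/\lambda$.
\item If $a\le\lambda$, let $M=\min\{\lambda N,1/b\}\ge1$. Then $N/M\le\max\{1,bL\}/\lambda$, and hence $b\lesssim D\max\{1,bL\}^\alpha a/\lambda^\alpha$.
\end{itemize}
So the assumptions of Lemma~\ref{lem:chain} hold for $\psi=\psi_\alpha$, $\Lambda=L^\alpha$ and an absolute constant $K\ge2$. By Lemma~\ref{lem:last}, $\sigma_t\le\min\{1/d,\,2D/(\lambda^\alpha m)\}$. Therefore~\eqref{eq:rec} gives $x_0\ge1$ for $\delta=KDL^{\alpha/t}$, which means that $\Delta_p\le KDL^{\alpha/t}$. Either $D\ge\Delta_p$ or $L\le\ln(e\Delta_p)$, and the claim follows in both cases.
\end{proof}

\subsection{Randomized Rules}
We turn each admissible tuple into a hard instance. Every voter receives her own block of candidates, and the valuable candidates are hidden at random in some of the blocks.

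\begin{theorem}\label{thm:Qlow}
For every norm, $k$ and $\tr$, we have $\Dr(\tr)\gtrsim Q(\tr)/t$. Moreover, if an admissible tuple with $\pi=1$ has value $M$, then $\Dr(\tr)\gtrsim M$.
\end{theorem}

\begin{proof}
Fix an admissible tuple $(j,s,b,\pi)$ of value $M$, and let $a=\tau_j$. Put $\varepsilon=1/4$ if $\pi=1$, and $\varepsilon=1/(16t)$ otherwise. We show that $\Dr(\tr)\gtrsim\varepsilon M$, and may assume that $M\ge4/\varepsilon$. The first two ratios in~\eqref{eq:value} are at most $b/a$ and $1/\kappa$. Thus $a\le\varepsilon b/4$, $\kappa\le\varepsilon/4$ and $m\ge4/\varepsilon$.

If $\pi<4\kappa$, replace $\pi$ by $4\kappa$. The first and third ratios do not decrease. Since $sa\le1$, the second decreases by a factor of at most $4$. So we may assume that $\pi\ge4\kappa$ and that all three ratios are at least $M/4$. Set
\[
n'=\lfloor k/s\rfloor,\qquad n=\lceil n'/\pi\rceil,\qquad q=\Bigl\lfloor\min\Bigl\{\frac m{2n},\frac1{2a}\Bigr\}\Bigr\rfloor,\qquad\kappa'=\max\{\kappa,\pi sa\}.
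\]
We have $k/(2\pi s)\le n\le2n'/\pi\le2k/(\pi s)$. Both terms in the definition of $q$ are therefore at least $s$, so $q\ge s$. Also, $k/(nq)\le\max\{4\kappa,4ak/n\}\le8\kappa'$.

\medskip\noindent{\bf The instance.}
Choose disjoint blocks $E_1,\dots,E_n$ of size $q$, and a set $F$ of other candidates with $m/4\le|F|\le m/2$. Declare a uniformly random set of $n'$ voters \emph{active}. For an active voter $i$, let $T_i$ be a uniformly random $s$-subset of $E_i$. For the other voters, let $T_i=\varnothing$. With $G=1-qa\ge1/2$, define the utility vectors
\[
u_i=a\ones_{E_i}+\varepsilon b\ones_{T_i}+\frac{G-\varepsilon b|T_i|}{|F|}\ones_F .
\]
We need the ballots to be independent of the random choices. All of $E_i$ lies in level $j$, since $a+\varepsilon b<b$. If $\pi=1$, every voter is active, and the utility on $F$ is fixed. Otherwise, it suffices that the interval $\bigl((1-2\varepsilon)G/|F|,\ G/|F|\bigr]$ contains no threshold. Consider the sizes $|F|=\lfloor m/2\rfloor-l\lceil\varepsilon m\rceil$ for $l=0,\dots,t$. They are all at least $m/4$, and each is at most $1-2\varepsilon$ times the previous one. The resulting $t+1$ intervals are disjoint, so one of these sizes works.

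\medskip\noindent{\bf The welfare.}
Since $n's\le k$, some committee contains every $T_i$. So the optimal welfare is always at least $V=n'\varepsilon b\phi(s)$. Now fix any committee $W$. For a uniformly random block $E$, the mean of $|W\cap E|$ is at most $k/n\le2\pi s$. For a uniformly random $s$-subset $T$ of that block, the mean of $|W\cap T|$ is at most $sk/(nq)\le8\kappa's$. The triangle inequality and Lemma~\ref{lem:phi} give
\[
\E\,\sw(W)\le4na\,\phi(\pi s)+16n'\varepsilon b\,\phi(\kappa's)+4n\mu .
\]
Using $n\le2n'/\pi$, we conclude that
\[
\frac{\E\,\sw(W)}V\le\frac{8a\phi(\pi s)}{\varepsilon\pi b\phi(s)}+\frac{16\phi(\kappa's)}{\phi(s)}+\frac{8\mu}{\varepsilon\pi b\phi(s)}\lesssim\frac1{\varepsilon M}.
\]
The same bound holds after averaging over the lottery of any rule. Hence some outcome of the random choices witnesses distortion $\Omega(\varepsilon M)$.
\end{proof}

Call the norm \emph{regular} for $m$ and $k$ if $\phi(\kappa s)/\phi(s)\le2\phi(\kappa s')/\phi(s')$ for all integers $1\le s\le s'\le k$. For such norms, every threshold vector admits a tuple of value comparable to $\Gamma$.

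\begin{theorem}\label{thm:Glow}
If the norm is regular, then $\Dr\gtrsim\Gamma$.
\end{theorem}

\begin{proof}
Let $s^*$ attain the maximum that defines $\Gamma$. Given $\tr$, let $j\in[t+1]$ be the least index with $\tau_j\le\Gamma^{-j}$. Put
\[
a'=\Gamma^{-j},\qquad b=\Gamma a',\qquad s=\min\bigl\{s^*,\max\{1,\lfloor\kappa/a'\rfloor\}\bigr\}.
\]
Then $b\le\tau_{j-1}$, and either $s=1$ or $sa'\le\kappa$. Since $\Gamma\kappa\le1$, we have $sb\le1$ in both cases. So $(j,s,b,1)$ is admissible. We bound the three ratios in~\eqref{eq:value}.

The first is $b/\tau_j\ge\Gamma$. If $s=1$, the second is $1/\max\{\kappa,\tau_j\}\ge\Gamma$. Otherwise it is $\phi(s)/\phi(\kappa s)$, which is at least $\Gamma/2$ by regularity. The third is $\Gamma a'\phi(s)/\mu$. If $s=s^*$, then $a'\phi(s)\ge\Gamma^{-(t+1)}\phi(s^*)\ge\mu$. If not, then $sa'\ge\kappa/2$, and $a'\phi(s)\ge sa'\phi(k)/k\ge\mu/2$. The tuple thus has value at least $\Gamma/2$, and Theorem~\ref{thm:Qlow} applies.
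\end{proof}

\section{Best-Representative, Additive and $\ell_p$ Utility}\label{sec:special}
It remains to evaluate $\Delta_p$ and $\Gamma$, and to close the logarithmic gap for additive utility.

\subsection{Deterministic Rules}

\begin{proposition}\label{prop:closed}
Let $\alpha=1/p$, $\gamma=2-\alpha$ and $\theta_i=(t+1-i)\gamma^i+\sum_{l=0}^{i-1}\gamma^l$. Then
\[
\Delta_p=\max\Bigl\{1,\ \lambda^\alpha d^{1/t},\ \lambda^\alpha\min_{0\le i\le t}\bigl(m\,d^{\,\gamma^i-1}\bigr)^{1/\theta_i}\Bigr\}.
\]
\end{proposition}

\begin{proof}
In~\eqref{eq:rec}, substitute $\beta=\delta/\lambda^\alpha\ge1$ and $y_j=x_j/\lambda$. Then $y_t=\min\{\beta,1/\lambda\}/d$ and $y_{j-1}=\beta\max\{y_j,y_j^\gamma\}$. The sequence takes linear steps $y\mapsto\beta y$ until it reaches $1$, and power steps $y\mapsto\beta y^\gamma$ afterwards. We must show that $y_0\ge1/\lambda$ if and only if
\[
\text{(i) }\ \beta^t\ge d\qquad\text{and}\qquad\text{(ii) }\ \beta^{\theta_i}\ge m\,d^{\,\gamma^i-1}\text{ for some }i.
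\]
Suppose first that $\beta\ge1/\lambda$. Once the sequence reaches $1$, even a linear step takes it to at least $1/\lambda$. So $y_0\ge1/\lambda$ if and only if $\beta^ty_t\ge1/\lambda$, which is (i). Moreover, (i) gives $\beta^{t+1}\ge m$, which is (ii) for $i=0$.

Suppose now that $\beta<1/\lambda$. Taking $t-i$ linear steps and then $i$ power steps leads to $\beta^{\theta_i}/d^{\,\gamma^i}$, and $y_0$ is the largest of these numbers. So $y_0\ge1/\lambda$ is equivalent to (ii). It also forces $y_1\ge1$, and hence $\beta^{t-1}y_t\ge1$, which is (i).
\end{proof}

\begin{corollary}\label{cor:best}
For $k\ge m/2$ and best-representative utility,
\[
\Dd\asymp\Delta_\infty=\max\Bigl\{d^{1/t},\ \min_{0\le i\le t}\bigl(m\,d^{\,2^i-1}\bigr)^{1/((t+2-i)2^i-1)}\Bigr\}.
\]
In particular, $\Dd\asymp m^{1/(2^{t+1}-1)}$ when $d=1$, and $\Theta(\log d+\log\log m)$ thresholds are necessary and sufficient for constant distortion. The upper bounds hold for every norm.
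\end{corollary}

\begin{proof}
The formula follows from Theorems~\ref{thm:Dup} and~\ref{thm:large} and Proposition~\ref{prop:closed}. The largest $\theta_i$ is $\theta_t=2^{t+1}-1$. This settles $d=1$, and shows that $\Delta_\infty\ge\max\{d^{1/t},m^{1/(2^{t+1}-1)}\}$ for all $d$. Conversely, the choice $i=\lfloor t/2\rfloor$ gives $\Delta_\infty\le m^{2^{-i}}d^{2/t}$.
\end{proof}

For $p=1$, all $\theta_i$ equal $t+1$. If $m^{1/(t+1)}>d^{1/t}$, then $\lambda m^{1/(t+1)}<1$. Hence
\[
\Delta_1=\max\{1,\ d^{1+1/t}/m\}.
\]
In this case Theorem~\ref{thm:large} is tight, including its logarithm. To attain it, we widen the first level.

\begin{theorem}\label{thm:additive}
For $k\ge m/2$ and additive utility, $\Dd\asymp\Delta_1/(\ln(e\Delta_1))^{1/t}$.
\end{theorem}

\begin{proof}
Only the upper bound remains. Let $\delta=4\Delta_1/(\ln(e\Delta_1))^{1/t}\ge4$, $L=\ln(e\delta)$ and $\tau_j=(\lambda/\delta)^j/L$ for $j\in[t]$. The inequality $\ln y\le\sqrt y$ gives $L\ge\frac12\ln(e\Delta_1)$. Thus $\delta^tL\ge2\Delta_1^t\ge2\lambda^td$, and $\tau_t\le1/(2d)$. Since $\Delta_1\le d$, we also have $L\le\ln(4ed)\le3d$.

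As $h_S\le1$, by Theorem~\ref{thm:rule} it suffices to show that $\E g_S(R)\ge1/(32\delta)$ for every feasible ballot $S$. If $\nm v_1\ge1/(16\delta)$, this follows from~\eqref{eq:virt}. Otherwise, $|S_1|\le L/(16\lambda)\le m/4$. Using $\lambda\le1/2$,
\[
\Pr[S_1\subseteq R]=\prod_{l=0}^{|S_1|-1}\Bigl(1-\frac d{m-l}\Bigr)\ge\Bigl(1-\frac{4\lambda}3\Bigr)^{|S_1|}\ge e^{-3\lambda|S_1|}\ge\frac1{e\delta}.
\]
Condition on this event, and define $B$ and $\hat v$ as in the proof of Theorem~\ref{thm:Dup}. Each $c\notin S_1$ lies in $B$ with probability at most $4\lambda/3$, and satisfies $\hat v_c=\delta v_c/\lambda$. So the conditional mean of $\nm{\hat v^B}_1$ is at most $\frac43\delta\nm v_1\le1/12$. By Markov's inequality and~\eqref{eq:spill}, $g_S(R)\ge1/4$ with conditional probability at least $2/3$. Therefore $\E g_S(R)\ge1/(6e\delta)\ge1/(32\delta)$.
\end{proof}

For additive utility and $k\ge m/2$, a single threshold thus gives constant distortion exactly when $d=O(\sqrt m)$. For $k=m/2$, we have $\Delta_1\asymp m^{1/t}$ and $\ln(e\Delta_1)\asymp1+(\ln m)/t$, so $\Dd\asymp(m/\ln m)^{1/t}$. Finally, Theorems~\ref{thm:Dup} and~\ref{thm:large} now show that, for $k\ge m/2$ and up to constants, the optimal deterministic distortion of every norm lies between those of additive and best-representative utility.

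\subsection{Randomized Rules}

\begin{corollary}\label{cor:rand}
We have $\Dr\asymp\Gamma$ for every $\ell_p$ norm, for every regular OWA, and for every norm when $k\le\sqrt m$. In particular, the following hold for all $1\le k<m$ and $t\ge1$.
\begin{enumerate}
\item \textbf{Top-$r$ and additive utility:} $\Dr\asymp\min\{m^{1/(t+1)},\,m/k\}$.
\item \textbf{$\ell_p$ utility with $1<p<\infty$ and $\alpha=1/p$:}
\[
\Dr\asymp\min\Bigl\{m^{1/(t+1)},\ \frac mk,\ \max\Bigl\{\Bigl(\frac mk\Bigr)^{\alpha},\ \Bigl(\frac m{k^{\alpha(2-\alpha)}}\Bigr)^{1/(t+1-\alpha t)}\Bigr\}\Bigr\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:Gup} and~\ref{thm:Glow}, the first claim only requires checking regularity. If $k\le\sqrt m$, then $\phi(\kappa s)/\phi(s)=\kappa s/\phi(s)$ is non-decreasing on $[k]$. For $\ell_p$, regularity follows from~\eqref{eq:lp}, because $\min\{\kappa s^{1-\alpha},\kappa^\alpha\}$ is non-decreasing in $s$.

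The top-$r$ norm has $\phi(x)=\min\{x,r\}$, so it is regular too. For $s=\min\{r,k\}$, the two terms in the definition of $\Gamma$ take their largest possible values, $m/k$ and $m^{1/(t+1)}$.

For $\ell_p$, let $A(s)=s^{\alpha-1}/\kappa$ and $B(s)=(m(s/k)^\alpha)^{1/(t+1)}$. By~\eqref{eq:lp},
\[
\Gamma\asymp\max_{1\le s\le k}\min\bigl\{\max\{\kappa^{-\alpha},A(s)\},\ B(s)\bigr\},
\]
where allowing real $s$ changes only the constant. The function $A$ decreases, $B$ increases, and $A(s)^\alpha B(s)^{(t+1)(1-\alpha)}=m/k^{\alpha(2-\alpha)}$ for all $s>0$. So they cross on $(0,\infty)$ at height $G=(m/k^{\alpha(2-\alpha)})^{1/(t+1-\alpha t)}$. The maximum of $\min\{A,B\}$ on $[1,k]$ is therefore $\min\{A(1),B(k),G\}$. Since $\kappa^{-\alpha}\le A(1)$, we obtain $\Gamma\asymp\min\{A(1),B(k),\max\{\kappa^{-\alpha},G\}\}$.
\end{proof}

\section{Conclusion and Open Problems}
Once the committee grows with the number of candidates, the optimal distortion of threshold approvals depends on the norm. The deterministic bound $m^{1/t}$ remains optimal for every norm up to $k=m/\ln m$. For committees that exclude few candidates, it can be improved polynomially, and non-geometric thresholds attain the optimum for best-representative utility. The randomized bound $\min\{m^{1/(t+1)},m/k\}$ is optimal for all top-$r$ norms, but can be polynomially too large for $\ell_p$ norms.

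Some gaps remain. For a general norm, $\rho(\tr)$ determines the deterministic distortion of given thresholds when $k\ge m/2$, and $Q(\tr)$ approximates the randomized one, but we have not minimized either over $\tr$ in closed form. The randomized bounds for general norms and $k>\sqrt m$ are a polylogarithmic factor apart. Our closed-form deterministic bounds leave a factor of at most $O((\log m)^{1/t})$ for general norms with $m/\ln m<k\le m/2$, and for $\ell_p$ norms with $1<p<\infty$ and $k\ge m/2$. It would also be useful to know which of these guarantees can be achieved in polynomial time.

\end{document}
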